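# Variable Selection under Feedback with a Very Large Number of Predictors: A Backward Penalized Regression Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper sharpens the oracle inequality and the oracle property of Uematsu and Tanaka (2017) for folded-concave penalized regression with martingale difference errors. With $T$ observations, $p$ predictors and $s$ nonzero coefficients, their selection theorem needs coefficients of larger order than $\sqrt{s/T}$. We construct a polynomial-time folded-concave estimator that reads the sample backward in time. It needs only coefficients of order $\sqrt{\log p/T}$, whenever $T\gtrsim s\log p$. These are the optimal requirements for independent data. Feedback from errors to predictors is unrestricted, and neither stationarity nor mixing is required. It suffices that the Gram matrices of subsamples of length of order $T/\log s$ be comparable. We also show that ordinary penalized least squares cannot reach this threshold, even for stationary Gaussian data, and that no procedure can reach it under conditions on the full-sample Gram matrix alone.

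## 1 Introduction

Large macroeconomic panels offer a forecaster far more predictors than dates. When only $s$ of the $p$ predictors matter, folded-concave penalties such as the SCAD (Fan and Li, 2001) and the MCP (Zhang, 2010) are designed to find them. For well-conditioned fixed designs, $T\gtrsim s\log p$ observations suffice once the smallest nonzero coefficient $d$ is of order $\sqrt{\log p/T}$ (Zhang, 2010; Feng and Zhang, 2019). The proofs condition on the design. A forecasting regression does not permit this, because today's error affects tomorrow's predictors.

Uematsu and Tanaka (2017), hereafter UT, proved an *oracle inequality* and an *oracle property* that allow such feedback. Their inequality bounds the error of a single coefficient only through the $\ell_2$-error, and their oracle property requires $d\gg\sqrt{s/T}$. Other selection results for time series also lose a power of $s$ (Basu and Michailidis, 2015; Kock and Callot, 2015). Debiasing restores coordinatewise accuracy when $s\ll\sqrt T$ (Adamek et al., 2023; Deshpande et al., 2023). To our knowledge, the fixed-design threshold has not been attained under general feedback over the whole range $s\log p\lesssim T$.

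The first half of this paper attains it. We split the sample into consecutive blocks and take penalized Newton steps from the latest block to the earliest. The result stays close to an infeasible estimator in which each error is weighted only by predictors observed before it. Martingale inequalities then replace conditioning on the design. When second moments are stable over time, the estimator also has the classical least squares limit distribution.

The second half shows that both the new estimator and its subsample condition are needed. The table gives the order of the signal required in addition to $\sqrt{\log p/T}$, for errors of unit variance.

| Predictors | Penalized least squares | Best procedure |
|---|---|---|
| Well conditioned on the full sample | $\sqrt{s/T}$ (UT; Theorem 4) | $\sqrt{s/T}$ (UT; Theorem 4) |
| Well conditioned on windows of length $cT/\log s$ | $\sqrt{s/T}$ (UT; Theorem 3) | none (Theorem 2) |
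| Stationary with short memory | $s/T$ (Theorem 3) | none (Theorem 2) |

Section 2 describes the model and the estimator. Section 3 gives the oracle inequality and the oracle property, Section 4 the two limitations, and Section 5 concludes. The Appendix contains the proofs and an account of related work.

## 2 Regression Model

We observe
$$y_t=x_t^\top\beta_0+u_t,\qquad t=1,\dots,T,$$
or $y=X\beta_0+u$, where $x_t\in\mathbb R^p$ and $p\ge T\ge3$. Let $A$ be the support of $\beta_0$, $B$ its complement, $s=|A|\ge1$, and $d=\min_{j\in A}|\beta_{0j}|$. A *window* $W$ is a set of consecutive dates, with Gram matrix $H_W=|W|^{-1}\sum_{t\in W}x_tx_t^\top$. We write $H=X^\top X/T$ and $\|v\|_M^2=v^\top Mv$. Vectors in $\mathbb R^A$ are identified with vectors in $\mathbb R^p$ supported on $A$.

UT study local minimizers of
$$Q_T(\beta)=(2T)^{-1}\|y-X\beta\|_2^2+\sum_{j=1}^p p_\lambda(|\beta_j|),$$
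where $p_\lambda$ is a folded-concave penalty. We keep the penalty and change how the data are used.

Fix an integer $K\ge1$ and $h\in(0,1)$ with $hT\ge8K$. Divide the sample into windows $W_0,W_1,\dots,W_K$, *in chronological order*, of lengths
$$n_0=\Big\lceil\frac{hT}8\Big\rceil,\qquad n_k=\Big\lceil\frac{hT}{8\min(k^2,K)}\Big\rceil\quad(2\le k\le K),\qquad n_1=T-\sum_{k\ne1}n_k.$$
Put
$$H_k=H_{W_k},\qquad P=\frac{H_0}{1-h},\qquad w_k=\sqrt{T/n_k},\qquad G_k(b)=-\frac1{n_k}\sum_{t\in W_k}x_t(y_t-x_t^\top b).$$

Let $\hat\beta^{(0)}$ be a Lasso estimator, that is, a minimizer of $Q_T$ with $p_\lambda(v)=\lambda v$. For $i=1,\dots,K$, *pass* $i$ starts from $b_{i+1}=\hat\beta^{(i-1)}$ and computes, for $k=i,i-1,\dots,1$,
$$b_k\in\arg\min_b\Big\{\tfrac12\|b-b_{k+1}\|_P^2+G_k(b_{k+1})^\top b+w_k\sum_{j=1}^p p_\lambda'\big(|\hat\beta_j^{(i-1)}|\big)|b_j|\Big\}.\tag{1}$$
It returns $\hat\beta^{(i)}=b_1$. Any minimizer may be used, and we set $b_k=0$ if none exists. The *backward estimator* is $\hat\beta=\hat\beta^{(K)}$. It requires $1+K(K+1)/2$ convex problems of Lasso type.

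The direction matters because a step on block $k$ multiplies the accumulated error by a matrix built from $H_0$ and $H_k$. Going backward, the accumulated errors come from later dates, so this matrix was determined before they occurred.

## 3 Two Oracle Results

We assume the following about the errors and the penalty.

**Assumption 1.** There is a filtration $(\mathcal F_t)$ such that $x_t$ is $\mathcal F_{t-1}$-measurable, $u_t$ is $\mathcal F_t$-measurable, and $\mathrm E[e^{ru_t}\mid\mathcal F_{t-1}]\le e^{r^2\sigma^2/2}$ for all real $r$.

**Assumption 2.** The derivative $p_\lambda'$ is nonincreasing and $\mu$-Lipschitz on $[0,\infty)$, with $p_\lambda'(0)=\lambda$ and $p_\lambda'(v)=0$ for $v\ge a\lambda$.

Assumption 1 lets the predictors depend on past errors in any way. Assumption 2 holds for the SCAD with $\mu=1/(a-1)$ and for the MCP with $\mu=1/a$.

### 3.1 Oracle inequality

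#### 3.1.1 General result

One high-level condition governs the predictors.

**Assumption 3.** There are constants $\gamma,\tau>0$ and $\bar h\in[h,1)$, and a nonrandom matrix $\Sigma\succeq\gamma I$ with $\max_j\Sigma_{jj}\le1/\gamma$, such that the following event $\mathcal E$ has probability at least $1-\alpha$. For every window $W$ of length $n\ge hT/(8K)$ and every $v\in\mathbb R^p$,
$$(1-h)\|v\|_\Sigma^2-\frac{\tau\log p}{hn}\|v_B\|_1^2\ \le\ v^\top H_Wv\ \le\ \|v\|_\Sigma^2+\frac{\tau\log p}{hn}\|v_B\|_1^2.\tag{2}$$

The matrix $\Sigma$ is unknown. Its largest eigenvalue is unrestricted, so strong common factors are allowed, and the bound that UT impose on $\|H_{BA}\|_{2,\infty}$ is not needed. Since $h$ may be any constant below one, the Gram matrices need not converge.

Define
$$s_1=\#\{j\in A:|\beta_{0j}|<(a+1)\lambda\},\qquad \rho=\max\{1/2,\,1-(1-\bar h)^3\},\qquad s_*=s_1+\rho^{2K}s.$$

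**Theorem 1 (oracle inequality).** *Let Assumptions 1–3 hold. There are constants $C_0$ and $C$, depending only on $(\gamma,\tau,\bar h)$, such that if*
$$\mu\le1/C_0,\qquad \lambda\ge C_0\sigma\sqrt{\log p/T},\qquad h^4T\ge C_0\{s+K(s_1+1)\}\log p,\tag{3}$$
*then the following hold with probability at least $1-\alpha-4/p$:*

*(a) ($\ell_2$-error and prediction loss)*
$$\|\hat\beta-\beta_0\|_2+T^{-1/2}\|X(\hat\beta-\beta_0)\|_2\le C\big\{\sigma\sqrt{(s+\log p)/T}+\lambda\sqrt{s_*}\big\};$$

*(b) ($\ell_1$-error) $\|\hat\beta-\beta_0\|_1\le C\sqrt s\,\big\{\sigma\sqrt{(s+\log p)/T}+\lambda\sqrt{s_*}\big\}$;*

*(c) ($\ell_\infty$-error) $\|\hat\beta-\beta_0\|_\infty\le C\lambda(1+\sqrt{s_*})$.*

*Moreover, for each nonrandom unit vector $v$ and each $x>0$, with probability at least $1-\alpha-4/p-2e^{-x}$,*

*(d) (Linear combinations) $|v^\top(\hat\beta-\beta_0)|\le C\big\{\sigma\sqrt{x/T}+\lambda\sqrt{s_*}\big\}$.*

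Since $s_*\le2s$, parts (a) and (b) give the orders $\sqrt s\lambda$ and $s\lambda$ of UT's Theorem 1, without the factor $\log(pT)$ in their choice of $\lambda$. Bounds of this kind are known for other estimators (Basu and Michailidis, 2015; Wang, Liu and Zhang, 2014). The new content is in (c) and (d). Once $K$ is of order $\log s$, these bounds depend only on the number $s_1$ of weak coefficients. If $s_1$ is bounded, the coordinatewise error is smaller than the bound of UT by a factor of order $\sqrt s$.

#### 3.1.2 Which predictors satisfy the condition?

It is enough to control one quadratic form at a time.

**Assumption 4.** There are $h_0\in[0,1)$, $c_x>0$, $n_*\in[1,T]$ and a nonrandom $\Sigma_0\succeq\gamma I$ with diagonal entries at most $1/(2\gamma)$, with the following property. For each window $W$ of length $n\ge n_*$ there is a possibly random matrix $\Sigma_W$ such that $(1-h_0)\Sigma_0\preceq\Sigma_W\preceq\Sigma_0$ and
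$$\Pr\big(|v^\top(H_W-\Sigma_W)v|>\epsilon\|v\|_{\Sigma_0}^2\big)\le2e^{-c_xn\epsilon^2}\qquad(v\in\mathbb R^p,\ 0<\epsilon\le1).$$

The tail bound holds in the following cases, where $\nu$ is a constant.

- The process $x_t$ is centered, stationary and Gaussian, with covariance $\Sigma_0$ and spectral density at most $\nu\Sigma_0$. The Hanson–Wright inequality applies with $h_0=0$ and $n_*=1$. This covers stable Gaussian vector autoregressions with well-conditioned spectra.
- The design is UT's separable model $X=R_X^{1/2}Z_X\Sigma_X^{1/2}$ with $\|R_X\|_{\rm op}\le\nu$. The same inequality applies with $\Sigma_W=\mathrm EH_W$.
- Given the past, each $v^\top x_t$ has sub-Gaussian norm at most $\nu\|v\|_{\Sigma_0}$. Bernstein's inequality for martingales applies, with $\Sigma_W$ the window average of the conditional second moments. Within the stated bounds, past errors may change these moments permanently.

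**Proposition 1.** *Let Assumption 4 hold with $n_*\le hT/(8K)$ and $h>h_0$, and put $\epsilon=(h-h_0)/2$. There is $C=C(\gamma,c_x)$ such that, if $\epsilon^2hT\ge CK(s+\log p)$, then Assumption 3 holds with $\Sigma=(1+\epsilon)\Sigma_0$, $\tau=Ch/\epsilon$ and $\alpha=1/p$.*

### 3.2 Oracle property

When no coefficient is weak, the estimator selects the true model.

**Theorem 2 (oracle property).** *Let the conditions of Theorem 1 hold with $C_0$ sufficiently large, $d\ge(a+1)\lambda$ and $K\ge C_0\log(2s)$. Then:*

*(a) (Sign recovery) $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta_0)$ with probability at least $1-\alpha-4/p$.*

*Suppose also that $T\to\infty$ with $(\gamma,\tau,\bar h)$ fixed, $\alpha\to0$, $h\to0$, $\lambda=O(\sigma)$ and $K\ge C_0\log T$. Let $J$ be nonrandom with $(1-h)\Sigma_{AA}\preceq J\preceq\Sigma_{AA}$. Then:*

*(b) (Rate of convergence) $\|\hat\beta-\beta_0\|_2=O_p(\sigma\sqrt{s/T})$;*

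*(c) (Asymptotic linearity) for every nonrandom nonzero $b\in\mathbb R^A$,*
$$\sqrt T\,b^\top(\hat\beta_A-\beta_{0A})=T^{-1/2}b^\top J^{-1}X_A^\top u+o_p\big(\sigma\sqrt{b^\top J^{-1}b}\big).$$

Let $V=T^{-1}\operatorname{Var}(X_A^\top u)$. If $V\succeq c\sigma^2J$ for a constant $c>0$ and the martingale in (c) obeys the central limit theorem, then
$$\frac{\sqrt T\,b^\top(\hat\beta_A-\beta_{0A})}{(b^\top J^{-1}VJ^{-1}b)^{1/2}}\to_dN(0,1).$$
The normality statement of UT concerns $H_{AA}(\hat\beta_A-\beta_{0A})$, with a random matrix in front. It does not carry over to individual coefficients when $s\gg\sqrt T$, because least squares on the true model can have bias of order $s/T$ (Mikusheva and Sølvsten, 2025). Part (c) covers individual coefficients.

**Corollary 1.** *Let Assumptions 1 and 4 hold with $n_*=1$. Use the SCAD or the MCP with*
$$h=\frac{1+h_0}2,\qquad a=C_0+1,\qquad \lambda=C_0\sigma\sqrt{\frac{\log p}T},\qquad K=\Big\lceil C_0\log\frac T{\log p}\Big\rceil.$$
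*There is $C=C(\gamma,c_x,h_0)$ such that $\Pr\{\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta_0)\}\ge1-5/p$ whenever*
$$T\ge Cs\log p\qquad\text{and}\qquad d\ge C\sigma\sqrt{\log p/T}.\tag{4}$$
*If in addition $h_0=0$ and $(s+\log T)\log p=o(T)$, then Theorem 2(a)–(c) hold with $J=\Sigma_{0,AA}$, on taking $K=\lceil C_0\log T\rceil$ and letting $h\to0$ slowly enough.*

The tuning for sign recovery does not use $s$. Both conditions in (4) are optimal in order when $s\le p^{1-c}$ for a constant $c>0$. Indeed, for independent standard Gaussian predictors, Wang, Wainwright and Ramchandran (2010) show that reliable recovery requires
$$T\log(1+kd^2/\sigma^2)\gtrsim\log\binom{p-s+k}{k}\qquad(1\le k\le s).$$
Taking $k=1$ gives the bound on $d$. At that signal strength, taking $k=s$ gives the bound on $T$.

## 4 Two Limitations

### 4.1 Penalized least squares

We first determine what the estimator of UT can achieve. Stable second moments lower their requirement from $\sqrt{s/T}$ to $s/T$, and no further.

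**Theorem 3.** *Let Assumption 2 hold.*

*(a) (Sufficiency) Let Assumptions 1 and 4 hold with $h_0=0$. There is $C=C(\gamma,c_x)$ such that, if*
$$T\ge C(s+\log p),\qquad\lambda\ge C\sigma\big(\sqrt{\log p/T}+s/T\big),\qquad d\ge(a+1)\lambda,$$
*then least squares on $A$ is a strict local minimizer of $Q_T$ with probability at least $1-C/p$.*

*(b) (Necessity) Fix $a$ and $\mu<1$, and let $s\to\infty$ with $s=o(T)$. In each case below there is a model with i.i.d. $N(0,1)$ errors that satisfies Assumptions 1 and 4, with $n_*=1$ and universal constants, and has the following property. With probability tending to one, there is no $\lambda\in(0,1]$ for which a local minimizer of $Q_T$ has support $A$.*

- *(i) $s\gg\sqrt T$ and $d=s/(5T)$. The model is stationary and Gaussian, with $h_0=0$.*
- *(ii) $d=\sqrt{s/T}/6$. The model has $h_0=8/9$.*

For example, let $s\asymp T^{0.9}$ and let $p$ be polynomial in $T$. UT require $d\gg T^{-0.05}$. Penalized least squares needs $d\gtrsim T^{-0.1}$ even for stationary Gaussian data. The backward estimator needs only $d\gtrsim T^{-1/2}\sqrt{\log T}$.

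### 4.2 Arbitrary procedures

The next result shows that a condition on subsamples cannot be avoided.

**Theorem 4.** *Let $s$ exceed a universal constant, let $L\in\{1,\dots,s\}$, and let $T/(3L)$ be an integer not smaller than $s$. For every selection rule $\hat A=\hat A(y,X)$ there is a model with i.i.d. $N(0,\sigma^2)$ errors such that:*

- *Assumption 1 holds, and Assumption 4 holds with $\Sigma_0=I$, $h_0=9/10$, $n_*=T/L$ and a universal $c_x$;*
- *$|A|\le s$ and $d\ge3^{-3L-1}\sigma\sqrt{s/T}$;*
- *$\Pr(\hat A\ne A)\ge1/3$.*

With $L=1$, the order $\sqrt{s/T}$ in UT's theorem is unavoidable under full-sample conditions. Now take $L=9K$, $h=19/20$ and $T\ge CK(s+\log p)$. By Proposition 1, Assumption 3 is then compatible with the failure of every rule at $d=e^{-CK}\sigma\sqrt{s/T}$. A term decaying geometrically in $K$ must therefore appear in Theorem 1(c), and the threshold (4) requires $K\gtrsim\log(s/\log p)$.

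## 5 Conclusion

Feedback from errors to predictors does not change the order of the signal or of the sample size needed for variable selection, provided that logarithmically many subsamples have comparable Gram matrices. The backward estimator attains both limits, whereas penalized least squares does not. Our results assume conditionally sub-Gaussian errors and known bounds on $\sigma$ and the design constants. They do not cover unit roots, and we have not optimized the constants.

## Appendix

### A.1 Lemmas for Theorems 1 and 2

In Sections A.1 and A.2, $C$ depends only on $(\gamma,\tau,\bar h)$ and not on $C_0$, which is chosen last. Let $\iota_j$ be the $j$th unit vector. Put
$$q=1-(1-h)^3\le\min(3h,\rho),\qquad m=\frac{h^3(1-h)^3T}{32\tau\log p},$$
and, for $1\le k\le K$,
$$M_k=P-H_k,\qquad\zeta_k=\frac1{n_k}\sum_{t\in W_k}x_tu_t,\qquad\|v\|_{(k)}=\max\Big\{\|v\|_P,\ \frac{w_k\|v_B\|_1}{\sqrt m}\Big\}.$$
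By (3), the ratio $hm/\{s+K(s_1+1)\}$ is as large as we wish when $C_0$ is large.

Since $hT\ge8K$, rounding up at most doubles a block length. Hence $T-n_1\le2hT/3$, and
$$1\le w_1\le\dots\le w_K,\qquad w_1\le2,\qquad w_k\le\sqrt{8/h}\,\min(k,\sqrt K),\qquad\sum_{l=k}^Kq^{l-k}w_l\le Cw_k.\tag{5}$$
For $k\ge2$ the last bound follows from $w_l/w_k\le\sqrt2\,l/k$. For $k=1$ it then follows from $qw_2\le C\sqrt h$. In particular, $\|v\|_{(k)}$ is nondecreasing in $k$ and is at most $w_k\|v\|_{(1)}$.

If each $c_t$ is $\mathcal F_{t-1}$-measurable, then $\exp(r\sum c_tu_t-r^2\sigma^2\sum c_t^2/2)$ has mean at most one. For nonrandom $U,x>0$, it follows that
$$\Pr\Big(\Big|\sum_tc_tu_t\Big|>\sigma\sqrt{2Ux},\ \ \sum_tc_t^2\le U\Big)\le2e^{-x}.\tag{6}$$

**Lemma 1.** *On $\mathcal E$, for $1\le k\le K$ and all $v,\tilde v$:*

*(a) $|v^\top M_k\tilde v|\le q\|v\|_{(k)}\|\tilde v\|_{(k)}$;*

*(b) each of $\gamma\|v\|_2^2$, $\|v\|_\Sigma^2$, $v^\top H_kv$ and $v^\top Hv$ is at most $2\|v\|_{(k)}^2$;*

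*(c) $\|v\|_{(k)}\le C(\|v\|_\Sigma+w_k\|v_B\|_1/\sqrt m)$, and in particular $\|\iota_j\|_{(k)}\le C$;*

*(d) $\Sigma_{AA}\preceq P_{AA}\preceq\Sigma_{AA}/(1-h)$.*

**Proof.** For $W_0$, $W_k$ and the full sample, the $\ell_1$ term in (2) is at most
$$\Psi=\frac{8\tau w_k^2\log p}{h^2T}\|v_B\|_1^2=\frac{h(1-h)^3}4\cdot\frac{w_k^2\|v_B\|_1^2}m.$$
Applying (2) to $W_0$ gives
$$\|v\|_\Sigma^2-\frac\Psi{1-h}\le\|v\|_P^2\le\frac{\|v\|_\Sigma^2+\Psi}{1-h}.$$
This proves (d). It also proves (c), since $w_k^2\le8K/h\le m$. Combining it with (2) for $W_k$ gives
$$(1-h)^2\|v\|_P^2-2\Psi\le v^\top H_kv\le\|v\|_P^2+\frac{2\Psi}{1-h},$$
and the same bounds hold for $H$. Part (b) follows, as does
$$|v^\top M_kv|\le\{1-(1-h)^2\}\|v\|_P^2+\frac{h(1-h)^2}2\cdot\frac{w_k^2\|v_B\|_1^2}m.$$
Apply this to $v+\tilde v$ and $v-\tilde v$, where $\|v\|_{(k)},\|\tilde v\|_{(k)}\le1$. Polarization and the parallelogram law give $|v^\top M_k\tilde v|\le1-(1-h)^2+h(1-h)^2=q$. $\square$

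We compare pass $i$ with an infeasible pass that starts at $\beta_0$, is restricted to $A$, and has no penalty. Let $\Pi$ be the $p\times p$ matrix whose $AA$ block is the Moore–Penrose inverse of $P_{AA}$ and whose other entries are zero. Set $e_{i+1}=0$ and, for $k=i,\dots,1$,
$$e_k=\Pi(\zeta_k+M_ke_{k+1}),\qquad z_k=(I-P\Pi)(\zeta_k+M_ke_{k+1}).$$
These vectors depend on $i$. We write $e^{(i)}$ for the vector $e_1$ of pass $i$, and put $e^{(0)}=0$. Each $e_k$ is supported on $A$, and on $\mathcal E$ each $z_k$ is supported on $B$.

**Lemma 2.** *Fix $1\le k\le i\le K$, $j\le p$, $x>0$ and a nonrandom $v\in\mathbb R^A$. For each inequality below, the probability that $\mathcal E$ occurs and the inequality fails is at most $2e^{-x}$:*
$$|v^\top e^{(i)}|\le C\sigma\sqrt{\frac{x\,v^\top\Sigma_{AA}^{-1}v}T},\qquad\|e^{(i)}\|_\Sigma\le C\sigma\sqrt{\frac{s+x}T},\qquad|z_{kj}|\le C\sigma w_k\sqrt{\frac xT}.$$

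**Proof.** Let $r_k$ be any vector determined by $H_0$, and define $r_{l+1}=\Pi M_lr_l$ for $l\ge k$. Repeated substitution gives
$$r_k^\top(\zeta_k+M_ke_{k+1})=\sum_{l=k}^ir_l^\top\zeta_l=\sum_{l=k}^i\sum_{t\in W_l}\frac{r_l^\top x_t}{n_l}\,u_t.\tag{7}$$
The vector $r_l$ depends only on predictors dated before $W_l$. The coefficient of $u_t$ is therefore $\mathcal F_{t-1}$-measurable, whether or not $\mathcal E$ occurs.

The vector $r_{l+1}$ is supported on $A$, and $\Pi P\Pi=\Pi$. On $\mathcal E$, Lemma 1(a) gives
$$\|r_{l+1}\|_P^2=r_{l+1}^\top M_lr_l\le q\|r_{l+1}\|_P\|r_l\|_{(l)}.$$
Hence $\|r_l\|_{(l)}\le q^{l-k}\|r_k\|_{(k)}$. By Lemma 1(b) and (5), the squared coefficients in (7) sum to
$$\sum_{l=k}^i\frac{r_l^\top H_lr_l}{n_l}\le\frac2T\|r_k\|_{(k)}^2\sum_{l=k}^iq^{2(l-k)}w_l^2\le\frac{Cw_k^2}T\|r_k\|_{(k)}^2.\tag{8}$$

For the first inequality take $k=1$ and $r_1=\Pi v$. Lemma 1(d) gives $\|r_1\|_{(1)}^2\le v^\top\Sigma_{AA}^{-1}v$, and (6) applies. The second follows by a union bound over a $1/2$-net, with at most $5^s$ points, of $\{v:v^\top\Sigma_{AA}^{-1}v=1\}$.

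For the third take $r_k=(I-\Pi P)\iota_j$. The matrix $\Pi P$ is the $P$-orthogonal projection onto $\mathbb R^A$. Hence $\|r_k\|_{(k)}\le\|\iota_j\|_{(k)}\le C$, and (6) applies again. $\square$

Let $\mathcal G$ be the part of $\mathcal E$ on which, for all $1\le k\le i\le K$,
$$\|z_k\|_\infty\le\frac{w_k\lambda}2,\qquad\|e^{(i)}\|_\infty\le\lambda,\qquad\frac{\|X^\top u\|_\infty}T\le\frac\lambda2,\qquad\|e^{(i)}\|_\Sigma\le C\sigma\sqrt{\frac{s+\log p}T}\le\sqrt s\lambda.$$
The first three conditions comprise at most $p^3$ scalar inequalities. For them use Lemma 2 and (6) with $x=4\log p$, noting that $H_{jj}\le C$ on $\mathcal E$. For the last use $x=2\log p$. For large $C_0$ this gives $\Pr(\mathcal G)\ge1-\alpha-4/p$.

**Lemma 3.** *Suppose that $\mathcal G$ occurs. In pass $i$ put $\pi_j=p_\lambda'(|\hat\beta_j^{(i-1)}|)$ and*
$$\eta_i=\|\pi-\lambda1_B\|_2,\qquad\Delta_k=b_k-\beta_0-e_k,\qquad R_k=q\|\Delta_{k+1}\|_{(k)}+\sqrt{2/\gamma}\,w_k\eta_i.$$
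*If $R_k<\lambda\sqrt m/2$, then (1) has a minimizer, and every minimizer satisfies*
$$\|\Delta_k\|_{(k)}\le R_k,\qquad w_k\lambda\|\Delta_{kB}\|_1\le2R_k^2.$$

**Proof.** Write $b=b^o+\Delta$ with $b^o=\beta_0+e_k$. Since $G_k(b_{k+1})=H_k(e_{k+1}+\Delta_{k+1})-\zeta_k$, the gradient of the smooth part of (1) at $b$ is
$$P\Delta-M_k\Delta_{k+1}-z_k.\tag{9}$$
The objective minus its value at $b^o$ is therefore $\frac12\|\Delta\|_P^2+F(\Delta)$, where
$$F(\Delta)=-\Delta^\top M_k\Delta_{k+1}-z_k^\top\Delta+w_k\sum_j\pi_j\big(|b_j^o+\Delta_j|-|b_j^o|\big).$$
The function $F$ is convex and $F(0)=0$. Because $b_B^o=0$, the sum over $j$ is at least $\lambda\|\Delta_B\|_1-\eta_i\|\Delta\|_2$. Also $|z_k^\top\Delta|\le w_k\lambda\|\Delta_B\|_1/2$. Lemma 1(a) and (b) give
$$F(\Delta)\ge\tfrac12w_k\lambda\|\Delta_B\|_1-R_k\|\Delta\|_{(k)}.$$
As $R_k<\lambda\sqrt m/2$, the objective is coercive, so a minimizer exists.

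Compare a minimizer $\Delta$ with $(1-r)\Delta$ and let $r\downarrow0$. Convexity gives $\|\Delta\|_P^2+F(\Delta)\le0$, and thus
$$\|\Delta\|_P^2+\tfrac12w_k\lambda\|\Delta_B\|_1\le R_k\|\Delta\|_{(k)}.$$
If $\Delta\ne0$ and the maximum defining $\|\Delta\|_{(k)}$ were attained by its second term, this would force $R_k\ge\lambda\sqrt m/2$. Hence $\|\Delta\|_{(k)}=\|\Delta\|_P$, and both bounds follow. $\square$

### A.2 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** We work on $\mathcal G$. Steps 1–3 are deterministic, so the reuse of data across passes needs no further argument.

*Step 1: the initial estimator.* Let $\Delta=\hat\beta^{(0)}-\beta_0$. The first-order conditions of the Lasso give
$$\Delta^\top H\Delta+\tfrac12\lambda\|\Delta_B\|_1\le\tfrac32\lambda\|\Delta_A\|_1\le\tfrac32\lambda\sqrt{s/\gamma}\,\|\Delta\|_\Sigma.$$
So $\|\Delta_B\|_1\le3\sqrt{s/\gamma}\,\|\Delta\|_\Sigma$. By (2) and (3), $\Delta^\top H\Delta\ge(1-h)\|\Delta\|_\Sigma^2/2$. It follows that $\|\Delta\|_\Sigma\le C\sqrt s\lambda$ and $\|\Delta_B\|_1\le Cs\lambda$. Since $s\le m$, Lemma 1(c) gives
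$$D_0:=\|\hat\beta^{(0)}-\beta_0\|_{(1)}\le C\sqrt s\lambda.$$

*Step 2: one pass.* Suppose that $\|\hat\beta^{(i-1)}-\beta_0-e^{(i-1)}\|_{(1)}\le D_{i-1}$. Since $\|e^{(i-1)}\|_\infty\le\lambda$, the vector with entries $p_\lambda'(|\beta_{0j}+e_j^{(i-1)}|)$ differs from $\lambda1_B$ in at most $s_1$ places, and by at most $\lambda$ in each. Assumption 2 and Lemma 1 then give
$$\eta_i\le\lambda\sqrt{s_1}+C\mu D_{i-1},\qquad\|\Delta_{i+1}\|_{(i)}=\|\hat\beta^{(i-1)}-\beta_0\|_{(i)}\le C\sqrt s\lambda+w_iD_{i-1}.\tag{10}$$
If Lemma 3 applies at the steps $i,\dots,k+1$, then (5) and (10) give
$$R_k\le q^{i+1-k}\big(C\sqrt s\lambda+w_iD_{i-1}\big)+Cw_k\big(\lambda\sqrt{s_1}+\mu D_{i-1}\big).\tag{11}$$
If it applies at every step, let $D_i$ be the value of $R_1$ in pass $i$. Then $\|\hat\beta^{(i)}-\beta_0-e^{(i)}\|_{(1)}\le D_i$. Since $\mu\le1/C_0$, for large $C_0$ we have
$$D_i\le\big(\tfrac14+q^iw_i\big)D_{i-1}+C\lambda\big(\rho^i\sqrt s+\sqrt{s_1}\big).\tag{12}$$

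*Step 3: induction.* By (5), $q^iw_i\le9i\rho^{i-1}$, which is summable. Hence $\prod_{l=j+1}^i(\frac14+q^lw_l)\le C4^{j-i}$. Whenever (12) holds for passes $1,\dots,i$, it therefore gives
$$D_i\le C\lambda\big(\rho^i\sqrt s+\sqrt{s_1}\big),\tag{13}$$
with $C$ independent of $i$. Step 1 gives (13) for $i=0$.

Assume that Lemma 3 applies throughout passes $1,\dots,i-1$. Use (13) for $D_{i-1}$, the bound $w_k\le w_i\le\sqrt{8/h}\min(i,\sqrt K)$, and $\sup_ii\rho^{i-1}<\infty$. The right side of (11) is then at most $C\lambda\sqrt{(s+Ks_1)/h}$, which is less than $\lambda\sqrt m/2$ for large $C_0$. Lemma 3 thus applies successively at $k=i,\dots,1$. This proves (13) for every $i\le K$.

*Step 4: conclusion.* We have shown that $\hat\beta-\beta_0=e^{(K)}+\Delta$, where
$$\|\Delta\|_{(1)}\le D_K\le C\lambda\sqrt{s_*},\qquad\|\Delta_B\|_1\le C\lambda s_*.\tag{14}$$
Parts (a) and (c) follow from Lemma 1 and the definition of $\mathcal G$. Part (b) follows from $\|\hat\beta-\beta_0\|_1\le\sqrt s\|\hat\beta-\beta_0\|_2+\|\Delta_B\|_1$ and $s_*\le2s$. Part (d) follows from the first inequality of Lemma 2, applied to $v_A$. $\square$

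**Proof of Theorem 2.** Here $s_1=0$. By (10), (13) and $K\ge C_0\log(2s)$, the ratios $D_K/\lambda$ and $\eta_K/\lambda$ are as small as we wish on $\mathcal G$.

Consider the last step of the last pass, and let $j\in B$. Its penalty weight satisfies $w_1\pi_j\ge3w_1\lambda/4$. By Lemma 1, the $j$th coordinate of the gradient (9) at $\hat\beta$ has absolute value at most
$$\|\iota_j\|_{(1)}\big(\|\Delta_1\|_P+q\|\Delta_2\|_{(1)}\big)+w_1\lambda/2\le CD_K+w_1\lambda/2<3w_1\lambda/4.$$
The first-order condition forces $\hat\beta_j=0$. For $j\in A$, we have $|\hat\beta_j-\beta_{0j}|\le\lambda+CD_K<2\lambda\le d$, because $a\ge1/\mu\ge1$. This proves (a).

Under the additional conditions, $\sqrt T D_K\le C\lambda T\rho^K=o(\sigma)$ on $\mathcal G$. Part (b) follows from (14) and Lemma 2.

For (c), put $v=J^{-1}b$, so that $\|v\|_\Sigma^2\asymp b^\top J^{-1}b$. The term $\Delta$ in (14) contributes at most $C\sqrt T\|v\|_\Sigma\|\Delta_A\|_\Sigma$. This is $o(\sigma\|v\|_\Sigma)$, because
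$$\|\Delta_A\|_\Sigma\le\|\Delta\|_\Sigma+\gamma^{-1/2}\|\Delta_B\|_1\le C\lambda\sqrt{s_*}.$$

By (7) with $r_1=\Pi b$, the difference $b^\top e^{(K)}-v^\top X^\top u/T$ has the form $\sum c_tu_t$ with predictable $c_t$. On $\mathcal E$ we have $(1-h)^2P_{AA}\preceq J\preceq P_{AA}$, so $\|r_1-v\|_P\le2h\|v\|_P$. We bound the sum of squared coefficients in three parts.

- On $W_1$, $c_t=(r_1/n_1-v/T)^\top x_t$. Since $n_1/T\ge1-2h/3$, these contribute at most $Ch^2\|v\|_\Sigma^2/T$.
- The terms $v^\top x_t/T$ with $t\notin W_1$ contribute at most $h\|v\|_\Sigma^2/T$, by (2).
- As in (8), the terms $r_l^\top x_t/n_l$ with $l\ge2$ contribute at most $Cq^2w_2^2\|v\|_\Sigma^2/T\le Ch\|v\|_\Sigma^2/T$.

By (6), $\sum c_tu_t=O_p(\sigma\|v\|_\Sigma\sqrt{h/T})$. Since $h\to0$, part (c) follows. $\square$

### A.3 Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** For a window of length $n\ge hT/(8K)$, let $N=\lfloor c\,n\epsilon^2/\log p\rfloor$ with $c=c(c_x)$ small. The hypothesis ensures that $N\ge2$ and that $n\epsilon^2/(s+\log p)$ is large.

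For each set consisting of $A$ and at most $N$ further indices, take a $1/4$-net of the $\Sigma_0$-unit sphere on that set. A union bound over nets, sets and windows shows that
$$|v^\top(H_W-\Sigma_W)v|\le\epsilon\|v\|_{\Sigma_0}^2\qquad\text{whenever }\|v_B\|_0\le N,\tag{15}$$
except with probability at most $\sum_W2p^N9^{s+N}e^{-c_xn\epsilon^2/4}\le1/p$.

Let $M=\epsilon\Sigma_0\pm(H_W-\Sigma_W)$. By (15), its $2\times2$ principal submatrices are positive semidefinite and its diagonal entries are at most $\epsilon/\gamma$. All its entries are therefore at most $\epsilon/\gamma$ in absolute value.

Given $v$ with $v_B\neq0$, draw $j_1,\dots,j_N$ independently from $B$ with probabilities $|v_j|/\|v_B\|_1$, and put
$$\tilde v=v_A+N^{-1}\|v_B\|_1\sum_{l=1}^N\operatorname{sgn}(v_{j_l})\iota_{j_l}.$$
Averaging over these draws and using (15),
$$0\le\mathrm E\,\tilde v^\top M\tilde v=v^\top Mv+\frac1N\Big(\|v_B\|_1\sum_{j\in B}|v_j|M_{jj}-v_B^\top Mv_B\Big)\le v^\top Mv+\frac{2\epsilon}{\gamma N}\|v_B\|_1^2.$$
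Finally, $2\epsilon/(\gamma N)\le C\log p/(\epsilon n)$ and $1-h_0-\epsilon\ge(1-h)(1+\epsilon)$. This gives (2). $\square$

**Proof of Corollary 1.** Since $p\ge T$, we have $Ks\le C's\log p$ for a constant $C'$. Also $K\log p/T$ is small when $T/\log p$ is large, and $K\ge C_0\log(2s)$ under (4). Thus (4) implies the conditions of Proposition 1 and Theorem 2(a).

For the second claim, both $(s+K)\log p$ and $K(s+\log p)$ are $o(T)$. Moreover $h/\epsilon=2$, so $\tau$ is fixed. The conditions therefore continue to hold when $h\to0$ slowly enough. $\square$

### A.4 Proofs of Theorems 3 and 4

**Proof of Theorem 3(a).** Let $\epsilon=C'\sqrt{(s+\log p)/T}\le1/2$, with $C'$ large. The net argument for (15), with $N=1$, shows that with probability at least $1-1/p$,
$$|v^\top(H-\Sigma_0)\tilde v|\le\epsilon\|v\|_{\Sigma_0}\|\tilde v\|_{\Sigma_0}$$
for all $j$ and all $v,\tilde v$ supported on $A\cup\{j\}$. Put $\zeta=X^\top u/T$ and $e=H_{AA}^{-1}\zeta_A$. By (6), a net, and $\|e\|_{\Sigma_0}^2/2\le e^\top\zeta$, we have $\|e\|_{\Sigma_0}\le C\sigma\epsilon$ outside a further event of probability $2/p$.

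Let $r_j=\Sigma_{0,AA}^{-1}\iota_j$ for $j\in A$, and $r_j=\iota_j-\Sigma_{0,AA}^{-1}\Sigma_{0,Aj}$ for $j\in B$. These vectors are nonrandom, with $\|r_j\|_{\Sigma_0}^2\le1/\gamma$. Since $\zeta-He$ vanishes on $A$,
$$r_j^\top\zeta-r_j^\top(H-\Sigma_0)e=\begin{cases}e_j,&j\in A,\\(\zeta-He)_j,&j\in B.\end{cases}$$
By (6), all these quantities are at most $C\sigma(\sqrt{\log p/T}+\epsilon^2)\le\lambda/2$ in absolute value, outside an event of probability $2/p$.

At $\beta_0+e$ the penalty is therefore locally constant in the coordinates of $A$. The loss gradient vanishes on $A$ and is less than $p_\lambda'(0)$ in absolute value on $B$. Since $H_{AA}$ is positive definite, this point is a strict local minimizer. $\square$

**Proof of Theorem 3(b).** The relevant predictors are a scalar $f_t$ with coefficient $d$, and a vector $z_t\in\mathbb R^{s-1}$ with all coefficients equal to $s$. One irrelevant predictor $g_t$ carries the feedback. The variable $f_t$ and all remaining predictors are i.i.d. $N(0,1)$ and independent of everything else. Let $Z$ have rows $z_t^\top$, and put $M=I-Z(Z^\top Z)^{-1}Z^\top$. We first arrange that
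$$|g^\top Mu|/T\ge(2+o_p(1))d.\tag{16}$$

*Case (i).* Let $z_t=\varepsilon_t+\varepsilon_{t-1}/2$, with $\varepsilon_t$ i.i.d. $N(0,I)$ and independent of the errors. Let $g_t=u_{t-1}$. Given $Z$, the quadratic form $g^\top Mu$ has variance at most $2T$ and mean
$$-\operatorname{tr}\Big\{(Z^\top Z)^{-1}\sum_{t\ge2}z_{t-1}z_t^\top\Big\}.$$
As $s=o(T)$, we have $Z^\top Z/T-\frac54I\to0$ and $\sum z_{t-1}z_t^\top/T-\frac12I\to0$ in operator norm, in probability. The mean is thus $-(2/5+o_p(1))s$. Since $s\gg\sqrt T$, (16) follows.

*Case (ii).* Let $(z_t,\varepsilon_t)$ be i.i.d. standard Gaussian and independent of the errors, with $\varepsilon_t$ scalar. Let $\theta$ be the unit vector in the direction of $\sum_{t\le T/2}z_tu_t$, and put
$$g_t=\varepsilon_t+1\{t>T/2\}\,z_t^\top\theta.$$
Given the past, $x_t$ is centered Gaussian with covariance between $I/3$ and $3I$. So Assumption 4 holds with $\Sigma_0=3I$ and $h_0=8/9$. If $Z_2$ contains the rows with $t>T/2$, then
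$$g^\top Mu=O_p(\sqrt T)-\theta^\top Z_2^\top Z_2(Z^\top Z)^{-1}Z^\top u.$$
Here $Z_2^\top Z_2(Z^\top Z)^{-1}=I/2+o_p(1)$ in operator norm, $\|Z^\top u\|_2=O_p(\sqrt{sT})$, and $\theta^\top Z^\top u=(1+o_p(1))\sqrt{sT/2}$. Thus $|g^\top Mu|/T=(1+o_p(1))\sqrt{s/(8T)}$, which gives (16).

In either case, suppose that a local minimizer for some $\lambda\le1$ has support $A$. The stochastic orders below do not depend on $\lambda$ or on the minimizer. The first-order conditions place the minimizer within $O_p(\sqrt s)$ of $\beta_0$. Its coefficients on $z_t$ then exceed $a\lambda$ and are unpenalized. Its residual is therefore $M\{u+(d-\hat d)f\}$, where $\hat d\ne0$ is its coefficient on $f_t$.

By independence, $\phi=f^\top Mf/T=1+o_p(1)$, while $f^\top Mu/T$ and $f^\top Mg/T$ are $O_p(T^{-1/2})=o_p(d)$. The first-order condition for $f$ gives
$$\phi|\hat d|+p_\lambda'(|\hat d|)=(1+o_p(1))d.$$
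Since $p_\lambda'(v)\ge\lambda-\mu v$ and $\mu<1$, we obtain $\lambda\le(1+o_p(1))d$ and $\hat d=O_p(d)$. The first-order condition for $g$, together with (16), gives $\lambda\ge(2+o_p(1))d$. This is a contradiction with probability tending to one. $\square$

**Proof of Theorem 4.** By scaling, let $\sigma=1$. Put $S=\{2,\dots,s\}$ and $d_0=3^{-3L-1}\sqrt{s/T}$. We construct two mixtures of models, $\mathrm P_0$ and $\mathrm P_1$. Under $\mathrm P_0$ let $\beta_{01}=0$, and under $\mathrm P_1$ let $\beta_{01}=d_0$. Under both, $\beta_{0S}$ is Gaussian with covariance $I/T$, with a common mean so large that $\min_{j\in S}\beta_{0j}\ge d_0$ has probability at least $0.99$. All other coefficients are zero.

*Step 1: construction.* Divide the sample into $3L$ stages of length $n=T/(3L)$. The *history* consists of the data and the auxiliary vectors $\xi_i$ defined below. We maintain two properties:

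- The history has the same law under $\mathrm P_0$ and $\mathrm P_1$.
- Given the history, $\beta_0$ is $N(\bar\beta,\Omega)$ under $\mathrm P_0$ and $N(\bar\beta+\delta,\Omega)$ under $\mathrm P_1$, where $\Omega$ vanishes outside its $SS$ block.

Initially $\delta=\delta_1=d_0\iota_1$. In stage $i$, draw each $x_t$ afresh from
$$N\big(0,\ I-\delta_i\delta_i^\top/\|\delta_i\|_2^2\big).$$
Since $x_t^\top\delta_i=0$, the conditional law of $y_t$ is $N(x_t^\top\bar\beta,\,1+x_t^\top\Omega x_t)$ under both mixtures. Gaussian updating adds the same vector to both means. Both properties persist, with the same $\delta_i$.

After stage $i<3L$, put $\kappa_i^2=\|\delta_i\|_2^2/(s-1)$. Draw $\xi_i\in\mathbb R^S$ so that, given the history, it is $N(0,\kappa_i^2I)$ and jointly Gaussian with $\beta_{0S}$. Choose the cross-covariance to be $\kappa_i^2I$ under $\mathrm P_0$ and $-\kappa_i^2I$ under $\mathrm P_1$. This is possible when $\kappa_i^2I\preceq\Omega_{SS}$. The two means move by $\xi_i$ and $-\xi_i$, and $\Omega_{SS}$ becomes $\Omega_{SS}-\kappa_i^2I$. Both properties persist, with $\delta_{i+1}=\delta_i-2\xi_i$.

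We stop the construction if the $n\times(s-1)$ matrix of predictors in $S$ in some stage has squared operator norm above $9n$. We also stop if some $\xi_i$ violates
$$\|\delta_{i+1}\|_2\le3\|\delta_i\|_2,\qquad|\cos\angle(\delta_i,\delta_{i+1})|\le1/2.\tag{17}$$
After stopping, the predictors are i.i.d. $N(0,I)$. The ratio of norms and the cosine in (17) concentrate at $\sqrt5$ and $1/\sqrt5$, and $n\ge s$. Gaussian concentration thus bounds the probability of stopping by $CLe^{-cs}\le0.1$.

*Step 2: feasibility.* Before stopping, (17) gives $\sum_i\kappa_i^2\le9^{3L}d_0^2/(36s)=1/(324T)$. Let $\omega$ be the smallest eigenvalue of $\Omega_{SS}$. Initially $1/\omega=T$, and each stage adds at most $9n$ to $1/\omega$. While $1/\omega\le11T$, we have $\kappa_i^2\le\omega/2$, so $\xi_i$ can be drawn and adds at most $2\kappa_i^2/\omega^2\le242T^2\kappa_i^2$. By induction,
$$1/\omega\le T+9T+242T/324<11T$$
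throughout.

*Step 3: the assumptions.* For a fixed value of $\beta_0$, each $\xi_i$ is a function of the history and independent randomization. Hence Assumption 1 holds with i.i.d. standard normal errors. Given the history, $x_t$ is centered Gaussian with covariance at most $I$.

By (17), the covariances of two consecutive stages sum to at least $I/2$. This is also true after stopping. A window of length at least $3n$ contains $r\ge2$ complete stages and has length less than $(r+2)n$. Its average conditional covariance is therefore at least
$$\frac{\lfloor r/2\rfloor}{2(r+2)}\,I\succeq I/10.$$
Assumption 4 follows as in the third example of Section 3.1.2.

*Step 4: conclusion.* The two laws of the history coincide on the event that the construction does not stop. Hence
$$\mathrm P_0(1\in\hat A)+\mathrm P_1(1\notin\hat A)\ge0.9.$$
One mixture has error probability at least $0.45$. Some component of that mixture with $\min_{j\in S}\beta_{0j}\ge d_0$ then has error probability at least $0.44$. $\square$

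### A.5 Related works

The closest ideas concern linear estimators. Deshpande et al. (2018) correct least squares with predictable weights, and Jain et al. (2021) process dependent data in reverse order to remove the bias of stochastic gradient descent. Identity (7) uses the same mechanism. Deshpande et al. (2023) extend predictable weighting to the debiased Lasso when $s\ll\sqrt T$. Our contribution is to couple a nonlinear selection procedure to such a martingale at sparsity of order $T/\log p$.

The weights in (1) are the local linear approximation of Zou and Li (2008). Their contraction across passes follows the multi-stage analysis used by Fan et al. (2018). Combining one block's Hessian with other data's gradients is familiar from distributed estimation (Jordan et al., 2019). The sampling step in Proposition 1 is Maurey's argument in the form used by Oliveira (2013).

Mikusheva and Sølvsten (2025) identified the $s/T$ bias of least squares and corrected it under a linear feedback model with a given set of regressors. Theorem 3(b)(i) turns that bias into a selection lower bound. Lin et al. (2023) showed that adaptive data can make one coefficient nearly as hard to estimate as the whole vector. The case $L=1$ of Theorem 4 is in that spirit, while the dependence on $L$ appears to be new. Chen et al. (2026) prove oracle properties for folded-concave penalties with cointegrated predictors, a setting complementary to ours.
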